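# Tight Memory Bounds for Near-Optimal Control of Markov Decision Processes Under Signal Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for Markov decision processes (MDPs) under bounded signal temporal logic (STL) specifications keep one counter, or flag, per inner temporal operator. We ask how much of this memory is needed if the satisfaction probability may drop by $\epsilon$ and the expected cost may not increase. Let $W$ be the window length and $H$ the horizon. We show that one flag can be replaced by $O(\rho\,\epsilon^{-1}\log W\log H)$ memory states, whatever the size of the MDP. Here $\rho=1$ if the outer operator is "eventually" and $\rho=H/W$ if it is "always." For the two basic one-flag formulae, we prove a lower bound that matches up to a constant factor, including both logarithms, over a polynomial range of parameters. We also show that a second flag cannot in general be compressed.

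## I. Introduction

Signal temporal logic (STL) [1] is widely used to state timed requirements for systems modeled as Markov decision processes (MDPs) [2]. Typical examples are "reach a region and remain there for $W$ steps" and "visit a region at least once every $W$ steps." Satisfaction depends on the history of the system, so a controller needs memory.

Aksaray et al. [3] stored the last $W$ states. Venkataraman et al. [4] replaced this history by one counter, called a flag, for each of the $n$ inner temporal operators. Kalagarla, Jain, and Nuzzo [5] adapted the flags to minimize an expected cost under a lower bound on the satisfaction probability, using $3(W+1)^n$ memory states. These constructions retain enough information to *evaluate* the formula. However, a controller only has to *act* well. We ask how much of the flags it can forget. To our knowledge, this question has not been studied.

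We first show that one flag can be rounded pessimistically, at every step, to a short list of values. The expected cost does not increase, and the satisfaction probability drops by at most $\epsilon$ over the whole horizon $H$. We then prove matching lower bounds against all randomized, time-dependent controllers. For one flag, the worst-case number of memory states is as follows, where the last column holds in the parameter range given after Theorem 2.

| Task | Exact | Tolerance $\epsilon$ |
|---|---|---|
| Reach and remain, $\mathbf{F}\mathbf{G}\varphi$ | $\Theta(W)$ | $\Theta(\epsilon^{-1}\log W\log H)$ |
| Patrol, $\mathbf{G}\mathbf{F}\varphi$ | $\Theta(W)$ | $\Theta(\epsilon^{-1}(H/W)\log W\log H)$ |

The two tasks have flags of the same size, yet they behave very differently. For a small fixed $\epsilon$ and $H=2W^3$, the first needs $O(\log^2W)$ states and the second needs $\Omega(W)$.

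Recent reward machines for STL also store information for evaluating the formula [6]. Memory for window objectives in MDPs is studied in [7], [8], where sure satisfaction needs memory linear in the window length. The memory needed to approximate the *clock* in a finite-horizon problem is studied in [9], whereas our clock is free. Rounding monotone value functions is the basis of the approximation schemes in [10]. There, an error is paid at every step and the number of retained points grows linearly in $H$, which would exceed the range of a flag.

We borrow three ideas. The preference for dyadically round values comes from the q-digest [11]. The passage from Lagrangian to constrained guarantees is standard [12]. Bounding the loss of a small controller by its chance of guessing a hidden optimal action appears, for example, in [13]. Our new ingredients are a potential function that accounts for control and resets, and an MDP that forces a single flag value to be rounded $\Omega(\log W)$ times.

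## II. Preliminaries

We write $[N]=\{0,\ldots,N-1\}$ and $\log=\log_2$. All asymptotic notation hides absolute constants.

**Signal Temporal Logic.** We use the fragment of [5] in discrete time:
$$\Phi:=\mathbf{F}_{[0,T_o]}\Phi_{in}\ \mid\ \mathbf{G}_{[0,T_o]}\Phi_{in}.$$
The formula $\Phi_{in}$ is built with $\wedge$ and $\vee$ from sub-formulae $\psi_1,\ldots,\psi_n$. Each $\psi_i$ is $\mathbf{F}_{[0,W-1]}\varphi_i$ or $\mathbf{G}_{[0,W-1]}\varphi_i$, where $\varphi_i$ is a property of the current state and $W\ge4$. We set $H=T_o+W$.

The *windows* are the intervals $\{h-W+1,\ldots,h\}$ with $W-1\le h<H$. A run satisfies $\Phi$ if $\Phi_{in}$ holds on some window (outer $\mathbf F$) or on all windows (outer $\mathbf G$). We put $\rho=1$ in the first case and $\rho=H/W$ in the second.

A *reset* of $\mathbf{F}_{[0,W-1]}\varphi_i$ is a time at which $\varphi_i$ holds. A reset of $\mathbf{G}_{[0,W-1]}\varphi_i$ is a time at which $\varphi_i$ fails. The former sub-formula holds on exactly the windows that contain a reset, and the latter on exactly those that do not.

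**Finite-Horizon MDPs.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, an initial state $s_0$, transition probabilities $p_h(s'|s,a)$, and costs $c_h(s,a)$ for $0\le h\le H$. For a history-dependent randomized policy $\pi$, let $P(\pi)$ be the probability of satisfying $\Phi$ and $C(\pi)$ the total expected cost.

**Finite-Memory Controllers.** An *$m$-state controller* has a memory $z_h\in[m]$, with $z_0$ possibly random. It draws $a_h$ from a distribution depending on $(h,s_h,z_h)$. It then observes the transition and draws $z_{h+1}$ from a distribution depending on $(h,z_h,s_h,a_h,s_{h+1})$. It is thus a non-stationary policy on an augmented space of $m|\mathcal S|$ states.

## III. Problem Formulation

**Problem 1.** Given $\Phi$ and $\epsilon\in[0,1]$, determine the least integer $m^*(\Phi,\epsilon)$ with the following property. For every MDP and every policy $\pi$, some controller $\hat\pi$ with $m^*(\Phi,\epsilon)$ states satisfies
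$$P(\hat\pi)\ge P(\pi)-\epsilon,\qquad C(\hat\pi)\le C(\pi).\tag{1}$$

In particular, $\pi$ may be a cheapest policy with $P(\pi)\ge p_{thres}$, as sought in [5]. The reduction in [5] gives $m^*(\Phi,0)\le3(W+1)^n$.

Section IV proves our upper bound, and Sections V and VI prove the lower bounds. For the latter, we assume that the $\varphi_i$ can take all combinations of truth values. All proofs are in the appendix.

## IV. Compression of a Flag

### A. Time Stamps

We compress the flag of $\psi_1$, and "reset" refers to $\psi_1$ in this section. Let $\tau$ be the time of the latest reset, with $\tau=-1$ if there has been none. Let $\sigma=1$ if $\psi_1$ is an $\mathbf F$ formula and $\sigma=-1$ otherwise. We replace the flag by the *stamp* $x=\sigma\tau$, which is constant between resets.

The window ending at the current time $h$ contains a reset if and only if $\sigma x>h-W$. We use this test to assign a truth value to $\psi_1$ for every integer $x$. That value is non-decreasing in $x$, so lowering a stamp is pessimistic.

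The rest of the augmented state, denoted by $\bar s_h$, has three parts:

- the state $s_h$;
- the times since the latest resets of $\psi_2,\ldots,\psi_n$, capped at $W$;
- a bit $\mathit{fin}_h$, the disjunction (outer $\mathbf F$) or conjunction (outer $\mathbf G$) of the values computed for $\Phi_{in}$ on the windows ending before $h$.

Fix $\lambda>0$. For all integers $x$, define
$$V_H(\bar s,x)=\lambda\,\mathit{fin}-\min_ac_H(s,a),\qquad V_h(\bar s,x)=\max_a\big\{-c_h(s,a)+\mathbb E\,V_{h+1}(\bar s',x')\big\},\tag{2}$$
where $x'=\sigma(h+1)$ if time $h+1$ is a reset and $x'=x$ otherwise. At the true initial state and stamp, $V_0$ equals $\max_\pi\{\lambda P(\pi)-C(\pi)\}$.

Let $V^0_h(s)$ be the same value function for $\lambda=0$. By backward induction, $V_h$ is non-decreasing in $x$ and in $\mathit{fin}$, and $V^0_h\le V_h\le V^0_h+\lambda$.

### B. The Rounding Algorithm

Choose $B=2^d$ with $W/4<B\le W/2$, and divide the integers into *blocks* $\{iB,\ldots,iB+B-1\}$. Let $\underline x$ be the least element of the block of $x$. The *level* $\ell(x)$ is the largest $\ell\le d$ such that $2^\ell$ divides $x$.

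Let $t(x)$ be the minimum of $\sigma y$ over all $y$ in the block of $x$. At time $h$, we call $x$ *young* if $h<t(x)+W$, and *old* otherwise. All stamps in a young block give $\psi_1$ the same truth value. Define the *gain*
$$U_h(\bar s,x)=\begin{cases}V_h(\bar s,x)-V^0_h(s),&\text{if the outer operator is }\mathbf G\text{ and }x\text{ is old},\\ V_h(\bar s,x)-V_h(\bar s,\underline x),&\text{otherwise.}\end{cases}$$
It lies in $[0,\lambda]$ and is non-decreasing on each block. For $0<\epsilon\le1$, set $\delta=\epsilon/(10\rho d)$ and $\beta=\lambda/H$, and define the potential
$$\Psi_h(\bar s,x)=V_h(\bar s,x)+\big(e^{\delta\ell(x)}-1\big)\big(U_h(\bar s,x)+\beta\big).\tag{3}$$
The second term is a bonus for round stamps, in proportion to what is at stake.

**Algorithm 1** (controller $\pi_\lambda$). At each time $h=0,\ldots,H$:

1. Set $x=\sigma h$ if $h$ is a reset. Otherwise let $x$ be the stored stamp, which is initially $-\sigma$.
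2. Store as $x_h$ the smallest maximizer of $\Psi_h(\bar s_h,\cdot)$ on $\{\underline x,\ldots,x\}$.
3. Play the first action, in a fixed order, that is optimal in (2) at $(\bar s_h,x_h)$. Update $\bar s_h$ as if $x_h$ were the true stamp.

### C. Guarantees

Call $x$ a *record* at $(h,\bar s)$ if $\Psi_h(\bar s,x)>\Psi_h(\bar s,y)$ whenever $\underline x\le y<x$. Algorithm 1 stores only records. We first show that there are few of them.

**Lemma 1.** *At each $(h,\bar s)$, a block contains at most $1+(2/\delta)\ln(1+H)$ records. Consequently, $\pi_\lambda$ is a deterministic controller with at most $212\,(W+1)^{n-1}\rho\,\epsilon^{-1}\log W\ln(1+H)$ states.*

We next bound the total loss from all roundings.

**Lemma 2.** *For every $\lambda>0$ and every policy $\pi$,*
$$\lambda P(\pi_\lambda)-C(\pi_\lambda)\ge\lambda\big(P(\pi)-\epsilon\big)-C(\pi).$$

Lemmas 1 and 2, together with a separation argument, give the upper bound.

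**Theorem 1.** *For every formula $\Phi$ in the fragment and every $0<\epsilon\le1$,*
$$m^*(\Phi,\epsilon)\le424\,(W+1)^{n-1}\,\frac{\rho}{\epsilon}\,\log W\,\ln(1+H).$$
*The controller can be taken to be a mixture of two deterministic controllers.*

## V. The Bidding Problem

Our lower bounds use a game in which the controller sees a secret integer and must later make a claim about it. Fix integers $1\le D\le A$ and $\Lambda\ge1$, and set
$$Q=2DA,\qquad K=8D\Lambda,\qquad M=2^{D+2}Q,\qquad N=KM,$$
$$\gamma=\frac1{8DQ},\qquad\eta=\frac1{512DA},\qquad\alpha=\frac\eta{16}.$$
Let $\xi_0,\xi_1,\ldots$ be independent and uniform on $\{1,\ldots,A\}$, and let $\mu=\mathbb E\,e^{\gamma\xi_0}$. One *round* of the game proceeds as follows.

**Set-Up.** Draw $k\in[K]$ with probability proportional to $e^{-\gamma Qk}$. Independently and uniformly, draw $X\in[M]$, $q_0\in[DA]$, and $b_i\in[M]$ for each $i\in[K]\setminus\{k\}$. Put $b_k=X-q_0$. The *secret* is $x=kM+X\in[N]$. The controller observes all these variables.

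**Stages.** At stage $t=0,\ldots,D$, the state shows the current vector $b=(b_i)_{i\in[K]}$ but no other set-up variable. The controller makes a *bid* $(j,r)$ with $j\in[K]$ and $r\in\{0,\ldots,(D+t)A\}$. The round then stops with probability $\zeta=1/(4D)$, or with probability $1$ if $t=D$. If it continues, $b$ is updated by
$$b_j\leftarrow\Big\lfloor\frac{b_j+r}2\Big\rfloor-r-\xi_t,\qquad b_i\leftarrow\Big\lfloor\frac{b_i}2\Big\rfloor\quad(i\ne j).\tag{4}$$

**Outcome.** If the round stops at stage $t$, it outputs a *claim* $y\in\{0,\ldots,N\}$ and a *prize* $u$:
$$y=jM+2^t\min\{\max\{b_j+r,0\},\,M/2^t\},\qquad u=u_t(j,r):=\alpha e^{-\Lambda}e^{\gamma(jQ+r)}\mu^{D-t}.$$
The claim is *true* if $y\le x$. Since $1\le e^{\gamma r}\mu^{D-t}\le e^{\gamma Q}$ and $\gamma QK=\Lambda$, every prize lies in $[\alpha e^{-\Lambda},\alpha]$.

At stage $t$, put $X_t=\lfloor X/2^t\rfloor$ and $q_t=X_t-b_k$. The *truthful* bid is $(k,q_t)$. Let $v=\mathbb E\,u_0(k,q_0)$.

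The game has two features, one for each logarithm. Rare values of $k$ carry large prizes, so all $K$ values matter about equally. Also, the noise in (4) undoes any earlier rounding of $q_t$, while each stage consumes only one binary digit of the secret.

**Lemma 3.** *Truthful bids are admissible, always give a true claim, and have expected prize $v$. Every controller with $m\le D^2A\Lambda/2$ states, whatever its initial memory, satisfies*
$$\mathbb E\big[u\,\mathbf 1\{y\le x\}\big]\le(1-\eta)v.$$

## VI. Case Studies

We now embed the game in MDPs with zero costs, for the two kinds of task considered in [4], [5]. Time $0$ is a reset, and the first round begins at time $1$. A round beginning at time $h_0$ displays its set-up during $h_0,\ldots,h_0+N-1$ and then takes one step per stage. It lasts at most $L=N+D+1$ steps.

The secret is written into the time of the last reset of the set-up, and the stages contain no resets. After a round stops, its claim is *audited* with probability $u$. An audit postpones the next reset to a time that depends on $y$. The formula itself then checks the claim, so the MDP need not remember $x$.

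The state also holds the time and counters describing earlier rounds. These reveal nothing about the current set-up, so Lemma 3 applies to each round conditionally on the past. We assume that an integer $R\ge1$ satisfies
$$L\le W,\qquad\eta R\le1,\qquad1+\frac{8Re^\Lambda}{\eta}L+RW\le T_o.\tag{5}$$
Since $L\le W$, a round without an audit never produces $W$ consecutive steps free of resets.

### A. Case Study 1: Reach and Remain

Let $\Phi=\mathbf F_{[0,T_o]}\mathbf G_{[0,W-1]}\varphi$ and $R=1$. The resets in a round are at times $h_0,\ldots,h_0+N-1-x$. An audit places the next reset at time $h_0+N-y+W$. This leaves $W+x-y$ consecutive steps satisfying $\varphi$, so an audit satisfies $\Phi$ exactly when the claim is true.

The game ends after the first audit or after $\nu=\lfloor1/(2v)\rfloor$ rounds, and $\varphi$ is false from then on.

**Lemma 4.** *Under (5), the satisfaction probability of the truthful policy exceeds that of every controller with at most $D^2A\Lambda/2$ states by at least $\eta/8$.*

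### B. Case Study 2: Patrolling

Let $\Phi=\mathbf G_{[0,T_o]}\mathbf F_{[0,W-1]}\varphi$. The resets in a round are now at times $h_0,\ldots,h_0+x$. An audit delays the next round until time $h_0+y+W$. This leaves $W-1+y-x$ consecutive steps violating $\varphi$, so an audit violates $\Phi$ exactly when the claim is false. Play can therefore continue after an audit.

The state holds a score $S$, initially $1/2$, which is multiplied by $(1+u)/(1+v)$ after each round. The game ends after $R$ audits or after $\nu=\lfloor R/(4v)\rfloor$ rounds. In place of the next round, the MDP then enters an absorbing state, which satisfies $\varphi$ with probability $\min\{1,S\}$.

**Lemma 5.** *Under (5), the satisfaction probability of the truthful policy exceeds that of every controller with at most $D^2A\Lambda/2$ states by at least $\eta R/256$.*

Choosing the parameters in Lemmas 4 and 5 gives the following result.

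**Theorem 2.** *Let $\Phi$ be either of the two formulae above, and let $0<\epsilon\le2^{-20}$.*

*(a) If $T_o\ge4W$ and $(\rho/\epsilon)\ln H\le W^{1/5}$, then*
$$m^*(\Phi,\epsilon)=\Omega\Big(\frac\rho\epsilon\,\min\big\{\log W,\sqrt{\rho/\epsilon}\big\}\,\log H\Big).$$

*(b) For patrolling with $W\ge256$ and $T_o\ge W^3$, we have $m^*(\Phi,\epsilon)\ge W/1024$.*

Theorems 1 and 2 therefore match whenever $\epsilon\le2^{-20}$, $T_o\ge4W$, and $\log^2W\le\rho/\epsilon\le W^{1/5}/\ln H$. In this range,
$$m^*(\Phi,\epsilon)=\Theta\Big(\frac\rho\epsilon\log W\log H\Big).$$

### C. Several Regions

Finally, we show that exact optimality needs all $n$ flags and that a tolerance saves at most one.

**Theorem 3.** *Let $\Phi$ be $\mathbf F_{[0,T_o]}\bigvee_{i=1}^n\mathbf G_{[0,W-1]}\varphi_i$ or $\mathbf G_{[0,T_o]}\bigwedge_{i=1}^n\mathbf F_{[0,W-1]}\varphi_i$, with $T_o\ge W$. Then*
$$m^*(\Phi,0)\ge\lfloor W/2\rfloor^n,\qquad m^*(\Phi,\epsilon)\ge\frac{\lfloor W/2\rfloor^{n-1}}{2n}\quad\text{for }\epsilon\le\frac1{2n}.$$

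## VII. Conclusions

We determined, up to constant factors and over a polynomial range of parameters, the memory needed for near-optimal control under the two basic bounded STL tasks. For general formulae in the fragment, one flag can be compressed, while a second in general cannot.

The bounds are asymptotic and worst-case, and the hard MDPs have many states. For reach-and-remain tasks with constant $\epsilon$, a factor $\log W$ remains between our bounds. Algorithm 1 also uses the value function of the flag-augmented MDP. Whether a controller of the same size can be learned without that function is open.

## References

[1] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *FORMATS/FTRTFT*, 2004.

[2] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[3] D. Aksaray, A. Jones, Z. Kong, M. Schwager, and C. Belta, "Q-learning for robust satisfaction of signal temporal logic specifications," in *IEEE CDC*, 2016.

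[4] H. Venkataraman, D. Aksaray, and P. Seiler, "Tractable reinforcement learning of signal temporal logic objectives," in *L4DC*, 2020.

[5] K. C. Kalagarla, R. Jain, and P. Nuzzo, "Model-free reinforcement learning for optimal control of Markov decision processes under signal temporal logic specifications," arXiv:2109.13377, 2021.

[6] A. K. Bozkurt, S. Zhang, and Y. Motai, "Reward machines for signal temporal logic," arXiv:2608.13625, 2026.

[7] T. Brihaye, F. Delgrange, Y. Oualhadj, and M. Randour, "Life is random, time is not: Markov decision processes with window objectives," arXiv:1901.03571, 2019.

[8] P. Gaba and S. Guha, "Beyond-worst-case synthesis for window mean payoff in Markov decision processes," arXiv:2605.12191, 2026.

[9] K. Chatterjee and R. Ibsen-Jensen, "Strategy complexity of finite-horizon Markov decision processes and simple stochastic games," arXiv:1209.3617, 2012.

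[10] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, 2014.

[11] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri, "Medians and beyond: New aggregation techniques for sensor networks," in *ACM SenSys*, 2004.

[12] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[13] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

## Appendix

### A. Proof of Lemma 1

Fix $(h,\bar s)$ and a block, and let $f(x)=\ln(U_h(\bar s,x)+\beta)$. On the block, $f$ is non-decreasing and varies by at most $\ln(1+H)$. Since $V_h-U_h$ is constant there, (3) shows that $\Psi_h$ and $f+\delta\ell$ have the same records.

We claim that consecutive records $x'<x$ satisfy
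$$f(x)-f(x')\ge\frac\delta2\big(1+\ell(x')-\ell(x)\big).\tag{6}$$

- If $\ell(x)>\ell(x')$, the right side is at most zero.
- If $\ell(x)<\ell(x')$, the record property gives $f(x)-f(x')>\delta(\ell(x')-\ell(x))$, which implies (6).
- If the levels are equal, they are below $d$. Then $y=x'+2^{\ell(x')}$ lies strictly between $x'$ and $x$ and has a higher level. Hence $f(x)>f(y)+\delta\ge f(x')+\delta$.

The first record is the least element of the block and has level $d$. If there are $r$ records, summing (6) therefore gives $\ln(1+H)\ge\delta(r-1)/2$.

We now count memory states. Call $x$ *expired* if $h\ge t(x)+B-1+W$. All expired stamps stay expired and give the same truth values until the next reset. They lead to the same actions, so one symbol represents them all.

The stored stamp lies in the block of the true stamp, so $t(x_h)\le h$. Since $W+B-1<5B$, at most five such blocks are unexpired. The controller stores $\mathit{fin}$, the other $n-1$ counters, and either the expired symbol or the index of $x_h$ among the records of these blocks. It decodes the index using $(h,\bar s_h)$. This takes at most
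$$2(W+1)^{n-1}\big(6+100\,\rho\,\epsilon^{-1}d\ln(1+H)\big)$$
states, and $1\le d\le\log W$ gives the stated bound. ∎

### B. Proof of Lemma 2

Let $\mathbb E_h$ denote expectation under $\pi_\lambda$ given the history up to time $h$. Let $I_h$ indicate that $h+1$ is not a reset. Define an indicator $J_h$ as follows.

- For outer $\mathbf F$, $J_h=1$ if $\mathit{fin}_h=0$ and $\mathit{fin}_{h+1}=1$. This event is determined at time $h$.
- For outer $\mathbf G$, $J_h=1$ if $x_h$ is old and $h+1$ is a reset.

In the first case, $\sum_hJ_h\le1$. In the second, $J_h=1$ implies $h+1-\tau\ge W-B+2\ge W/2+2$, where $\tau$ is the previous reset time. The intervals $(\tau,h+1]$ are disjoint, so $\sum_hJ_h\le(H+1)/(W/2+2)\le2H/W$. In both cases, $\sum_hJ_h\le2\rho$.

We claim that, for $h<H$,
$$U_h(\bar s_h,x_h)\le\mathbb E_h\big[I_hU_{h+1}(\bar s_{h+1},x_h)+\lambda J_h\big].\tag{7}$$

*Outer $\mathbf F$ with $J_h=1$.* The claim follows from $0\le U\le\lambda$.

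*Outer $\mathbf F$ with $J_h=0$, or outer $\mathbf G$ with $x_h$ young.* The stamps $x_h$ and $\underline x_h$ produce the same $\mathit{fin}_{h+1}$. In (2), the action $a_h$ is optimal at $x_h$ and available at $\underline x_h$. After a reset, the two stamps coincide. Hence
$$U_h(\bar s_h,x_h)\le\mathbb E_h\big[I_h\big(V_{h+1}(\bar s_{h+1},x_h)-V_{h+1}(\bar s_{h+1},\underline x_h)\big)\big].$$
The difference on the right is at most $U_{h+1}(\bar s_{h+1},x_h)$, because $V\ge V^0$.

*Outer $\mathbf G$ with $x_h$ old.* Using $a_h$ in the recursion for $V^0$ gives
$$U_h(\bar s_h,x_h)\le\mathbb E_h\big[V_{h+1}(\bar s_{h+1},x')-V^0_{h+1}(s_{h+1})\big].$$
The integrand equals $U_{h+1}(\bar s_{h+1},x_h)$ if $I_h=1$, and it is at most $\lambda$ otherwise. This proves (7).

Let $\kappa=e^{\delta d}-1\le\epsilon/(5\rho)$ and $\kappa_h=e^{\delta\ell(x_h)}-1\in[0,\kappa]$. Rounding does not decrease $\Psi$, and the bonus in (3) is non-negative. By (7),
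$$\begin{aligned}\mathbb E_h\Psi_{h+1}(\bar s_{h+1},x_{h+1})-c_h(s_h,a_h)&\ge V_h(\bar s_h,x_h)+\kappa_h\,\mathbb E_h\big[I_hU_{h+1}(\bar s_{h+1},x_h)\big]\\&\ge\Psi_h(\bar s_h,x_h)-\kappa\big(\lambda\,\mathbb E_hJ_h+\beta\big).\end{aligned}$$
At the endpoints, $\Psi_0(\bar s_0,x_0)\ge\lambda P(\pi)-C(\pi)$ and $\Psi_H\le V_H+\kappa(\lambda+\beta)$. Summing over $h$ gives
$$\lambda\,\mathbb E\,\mathit{fin}_H-C(\pi_\lambda)\ge\lambda P(\pi)-C(\pi)-\kappa\big(2\rho\lambda+(H+1)\beta+\lambda\big).$$
The last term is at most $5\rho\kappa\lambda\le\lambda\epsilon$. Finally, the stored stamp never exceeds the true one. Thus $\mathit{fin}_H=1$ implies that the run satisfies $\Phi$, and $P(\pi_\lambda)\ge\mathbb E\,\mathit{fin}_H$. ∎

### C. Proof of Theorem 1

Let $\mathcal K\subset\mathbb R^2$ be the convex hull of the pairs $(P,C)$ of all deterministic controllers whose size obeys the bound in Lemma 1. It is a polytope. Suppose that it misses the closed quadrant defined by (1). Strict separation gives $\lambda,\lambda'\ge0$ with
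$$\max_{\mathcal K}\,(\lambda P-\lambda'C)<\lambda(P(\pi)-\epsilon)-\lambda'C(\pi).$$
By continuity, we may take both coefficients positive and then normalize to $\lambda'=1$. This contradicts Lemma 2.

Hence some point of $\mathcal K$ satisfies (1). Increasing its first coordinate as far as possible within $\mathcal K$ gives a convex combination of at most two vertices. An initial random choice between the two corresponding controllers realizes this point and at most doubles the memory. ∎

### D. Proof of Lemma 3

The stopping decisions are independent of everything else. We may therefore run all stages and weight stage $t$ by the probability $(1-\zeta)^t\ge3/4$ of reaching it.

*Dynamics.* If $j=k$, then (4) shows that $q_{t+1}-\xi_t$ is $(q_t+r)/2$ rounded up or down. If $j\ne k$, then $q_{t+1}$ is $q_t/2$ rounded up or down. By induction, $0\le q_t\le(D+t)A\le Q$, so truthful bids are admissible.

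A claim with $j>k$ is false, and a claim with $j=k$ is true exactly when $r\le q_t$. Put $Y_t=u_t(k,q_t)$. Under truthful bidding, $q_{t+1}=q_t+\xi_t$. Thus $Y_t$ is a martingale and the expected prize is $v$.

*The price of a deviation.* For an arbitrary controller, let $g_t$ be the value of $u\mathbf 1\{y\le x\}$ if the round stops at stage $t$. Then $g_t\le Y_t$. For $t<D$, define
$$\Delta_t=\begin{cases}q_t+\xi_t-q_{t+1},&\text{if }j=k\text{ and }r\le q_t,\\A,&\text{otherwise.}\end{cases}$$
In the first case, $\Delta_t$ is $(q_t-r)/2$ rounded up or down. In both cases it is determined before $\xi_t$ is drawn. Conditionally on the past and the bid, the ratio $(\zeta g_t+(1-\zeta)\mathbb EY_{t+1})/Y_t$ is bounded as follows.

- If $j=k$ and $r\le q_t$, it is at most $e^{-\gamma\Delta_t}$.
- If $j=k$ and $r>q_t$, it is at most $(1-\zeta)e^{\gamma Q}\le e^{-\gamma Q}$, since $\zeta=2\gamma Q$.
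- If $j\ne k$, it is at most $\zeta+(1-\zeta)/\mu\le1-\frac34(1-e^{-\gamma A/2})$, by Jensen's inequality.

Since $\gamma Q\le1/8$, each bound is at most $1-\gamma\Delta_t/4$. Telescoping with the weights $(1-\zeta)^t$ gives
$$v-\mathbb E\big[u\mathbf 1\{y\le x\}\big]\ge\frac{3\gamma}{16}\sum_{t<D}\mathbb E[Y_t\Delta_t].$$
Let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to the same process with $k$ uniform on $[K]$. Every $Y_t$ lies between $\alpha e^{-\Lambda}e^{\gamma Qk}$ and $e^{1/8}$ times that number. Hence $\mathbb E[Y_t\Delta_t]\ge e^{-1/8}v\,\tilde{\mathbb E}\Delta_t$, and
$$v-\mathbb E\big[u\mathbf 1\{y\le x\}\big]\ge\frac{\gamma v}8\,\tilde{\mathbb E}\sum_{t<D}\Delta_t.$$
As $\eta=\gamma D/32$, it remains to prove
$$\tilde{\mathbb E}\sum_{t<D}\Delta_t\ge D/4.\tag{8}$$

*Deviations are frequent.* If $\tilde{\mathbb P}(\sum_{t<D}\Delta_t\ge A)\ge1/4$, then (8) follows from $A\ge D$. Assume otherwise. Fix $t<D$, put $M_t=M/2^t$, and let $\mathcal E$ be the event $\sum_{i<t}\Delta_i<A$. Then $\tilde{\mathbb P}(\mathcal E)\ge3/4$.

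Write $b^t$ for the vector displayed at stage $t$. We claim that, for all $b\in[M_t]^K$, $j\in[K]$, and integers $q$,
$$\tilde{\mathbb P}(b^t=b,\ k=j,\ q_t=q,\ \mathcal E)\le\frac1{KM_t^K}\cdot\frac2{DA}.\tag{9}$$
On $\mathcal E$, every earlier bid falls under the first case in the definition of $\Delta$. The event in (9) therefore requires
$$k=j,\qquad X_t=b_j+q,\qquad\lfloor b_i^0/2^t\rfloor=b_i\quad(i\ne j).$$
These conditions involve neither $q_0$ nor the noise, and they have probability at most $1/(KM_t^K)$. For $t=0$, the further condition $q_0=q$ has probability at most $1/(DA)$, which proves (9).

For $t\ge1$, condition on $k$, $X$, $(b^0_i)_{i\ne k}$, $\xi_0,\ldots,\xi_{t-2}$, and the controller's random seed. On $\mathcal E$,
$$q_t=q_0+\sum_{i<t}\xi_i-\sum_{i<t}\Delta_i.$$
Since $1\le\xi_{t-1}\le A$ and $0\le\sum_{i<t}\Delta_i<A$, the equation $q_t=q$ allows at most $2A$ values of $q_0$. Each such value determines $\Delta_0,\ldots,\Delta_{t-1}$ and so allows at most one value of $\xi_{t-1}$. The conditional probability is at most $2A\cdot\frac1{DA}\cdot\frac1A$, which proves (9).

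If $X_t\ge Q$, then on $\mathcal E$ we have $b^t\in[M_t]^K$. Moreover, $\Delta_t=0$ requires $k=j$ and $q_t\in\{r,r+1\}$. Let $\pi(j,r|b,z)$ be the distribution of the bid given the vector $b$ and the memory $z$. The bound (9) still holds if the event also specifies the memory. Therefore,
$$\tilde{\mathbb P}(\Delta_t=0,\ X_t\ge Q,\ \mathcal E)\le\sum_{b\in[M_t]^K}\sum_{z\in[m]}\sum_{j,r}\pi(j,r|b,z)\,\frac4{KM_t^KDA}=\frac{4m}{KDA}\le\frac14.$$
Also, $\tilde{\mathbb P}(X_t<Q)=Q/M_t\le1/4$. Hence $\tilde{\mathbb P}(\Delta_t=0)\le3/4$ for every $t<D$. Since $\Delta_t$ is a non-negative integer, (8) follows. ∎

### E. Proof of Lemma 4

Since $v\ge\alpha e^{-\Lambda}$, we have $\nu\le8e^\Lambda/\eta$. By (5), all rounds finish by time $T_o$. Thus $\Phi$ holds exactly when a true claim is audited. The truthful policy succeeds with probability $1-(1-v)^\nu$.

Let $v'=(1-\eta)v$. By Lemma 3, a small controller succeeds in each round it reaches with conditional probability at most $v'$. By induction on the number of remaining rounds, it succeeds overall with probability at most $1-(1-v')^\nu$. Since $1/4\le\nu v\le1/2$, the difference is at least
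$$(1-v')^\nu-(1-v)^\nu\ge\nu\eta v(1-v)^{\nu-1}\ge\eta/8.\qquad∎$$

### F. Proof of Lemma 5

We have $\nu\le4Re^\Lambda/\eta$, and an audited round lasts at most $L+W$ steps. By (5), the absorbing state is entered by time $T_o$. Thus $\Phi$ holds exactly when no false claim is audited and the absorbing state satisfies $\varphi$. Note that $R/8\le\nu v\le R/4$.

*The truthful policy.* The score is a martingale with mean $1/2$. Each factor $(1+u)/(1+v)$ has second moment at most $1+\alpha v$. The final score therefore has variance at most $(e^{\alpha R/4}-1)/4\le\alpha R/8$. Since $\min\{1,S\}\ge S-(S-\frac12)^2/2$, the satisfaction probability is at least
$$\frac12-\frac{\alpha R}{16}=\frac12-\frac{\eta R}{256}.\tag{10}$$

*A small controller.* After $i$ rounds, let $O_i$ be the number of audits. Let $Z_i$ be twice the score if no false claim has been audited, and zero otherwise. Both are frozen when the game ends, and $Z_0=1$.

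In a round that is played, Lemma 3 shows that $Z_i$ is multiplied in conditional expectation by
$$\frac{\mathbb E[(1+u)(1-u\mathbf 1\{y>x\})]}{1+v}\le\frac{1+\mathbb E[u\mathbf 1\{y\le x\}]}{1+v}\le1-\frac{\eta v}2.\tag{11}$$
Likewise, $\mathbb E[(1+u)u\mathbf 1\{y\le x\}]\le2v$ in each round, so $\mathbb E[Z_{i+1}O_{i+1}]\le\mathbb E[Z_iO_i]+2v$. For $i\le\nu$, this gives $\mathbb E[Z_iO_i]\le R/2$ and hence $\mathbb E[Z_i\mathbf 1\{O_i=R\}]\le1/2$.

Put $\omega=1-\mathbb EZ_\nu$. Then $\mathbb EZ_i\ge1-\omega$ for all $i\le\nu$, and (11) yields
$$\omega\ge\frac{\eta v}2\sum_{i<\nu}\mathbb E\big[Z_i\mathbf 1\{O_i<R\}\big]\ge\frac{\eta v\nu}2\Big(\frac12-\omega\Big).$$
If $\omega\le1/4$, it follows that $\omega\ge\eta R/64$. If $\omega>1/4$, the same bound holds because $\eta R\le1$. The satisfaction probability is thus at most $\mathbb EZ_\nu/2\le1/2-\eta R/128$. Comparison with (10) completes the proof. ∎

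### G. Proof of Theorem 2

(a) Let $\theta=\rho/\epsilon\ge2^{20}$. The hypothesis forces $W\ge2^{100}$. Set
$$\theta_0=\lfloor2^{-20}\theta\rfloor,\quad D=\min\big\{\lfloor\tfrac18\log W\rfloor,\lfloor\sqrt{\theta_0}\rfloor\big\},\quad A=\lfloor\theta_0/D\rfloor,\quad\Lambda=\lfloor\tfrac18\ln H\rfloor.$$
Take $R=1$ for reach and remain, and $R=\lfloor T_o/(2W)\rfloor$ for patrolling. Then
$$1\le D\le A,\qquad\Lambda\ge1,\qquad2^{-22}\theta\le DA\le2^{-20}\theta,\qquad\rho/5\le R\le\rho.$$

We verify (5). First, $\eta R\le2^{13}\epsilon\le1$. Next, $2^DD\le W^{1/4}$ and $\theta\ln H\le W^{1/5}$ give
$$L\le2N=128\cdot2^DD^2A\Lambda\le2^{-16}W^{9/20},\qquad\frac{8Re^\Lambda}\eta\le\theta^2H^{1/8}\le W^{2/5}H^{1/8}.$$
The product of these two quantities is at most $2^{-16}H$. Since $RW\le T_o/2$ and $H\le5T_o/4$, (5) holds.

By Lemmas 4 and 5, every controller with at most $D^2A\Lambda/2$ states loses at least
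$$\frac{\eta R}{256}\ge\frac{\rho}{5\cdot2^{17}DA}>\epsilon.$$
Thus $m^*(\Phi,\epsilon)>D^2A\Lambda/2\ge2^{-23}\theta D\Lambda$, which has the stated order.

(b) Take $D=\Lambda=1$ and $A=R=\lfloor W/256\rfloor$. Then $L=128A+2\le W$, $\eta R=1/512$, and $8Re^\Lambda/\eta\le eW^2/16$, so (5) holds. By Lemma 5, a controller with at most $A/2$ states loses at least $2^{-17}>\epsilon$. Finally, $A/2\ge W/1024$. ∎

### H. Proof of Theorem 3

Let $N=\lfloor W/2\rfloor$. We use a single round with a vector secret $x\in[N]^n$. During the set-up, each $x_i$ is written into the resets of $\psi_i$, as in the corresponding case study. The MDP then moves to a state independent of $x$, where the controller names a vector $y$.

An audit picks a coordinate $i$ uniformly and tests the claim $y_i\le x_i$ as before. All other sub-formulae are reset at every later step, and so is $\psi_i$ once its test is over. After an audit, $\Phi$ holds exactly when $y_i\le x_i$.

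For the first bound, let $x$ be uniform on $[N]^n$ and allow any $y\in[N]^n$. Audit with probability $\frac12\big(1+\sum_iy_i/(n^2N)\big)$, and otherwise enter an absorbing state that makes $\Phi$ fail. If some $y_i>x_i$, the success probability is at most $\frac12(1+\frac1n)(1-\frac1n)<\frac12$. If $y\le x$ in every coordinate, it is at least $\frac12$ and strictly increasing in $\sum_iy_i$. An optimal controller must therefore name $y=x$ almost surely, which requires $N^n$ states.

For the second bound, let $\mathcal X\subseteq[N]^n$ be a largest set of vectors with a common coordinate sum, so that $|\mathcal X|\ge N^{n-1}/n$. Let $x$ be uniform on $\mathcal X$, require $y\in\mathcal X$, and always audit. Naming $y=x$ succeeds surely. Any other $y$ exceeds $x$ in some coordinate and fails with probability at least $1/n$. An $m$-state controller names $x$ with probability at most $m/|\mathcal X|$. A loss of at most $1/(2n)$ therefore requires $m\ge|\mathcal X|/2$. ∎
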